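# DUALITY FOR THE CLASSICAL EXPECTED UTILITY PENALTY, AND THE SQUARE-ROOT UTILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ben-Tal and Teboulle attached two penalty functions to a program with stochastic constraints. One is built on the classical certainty equivalent, the other on a new one introduced in order to obtain duality. We ask when the classical penalty already has a dual of the same form. The setting is convex programs with bounded random right-hand sides under a Slater condition, and $C^3$ utilities with $u''<0$ satisfying the Inada conditions. On the whole line, only the exponential utility has such a dual for all programs. On a half-line we give a necessary and sufficient condition. It holds whenever relative risk aversion varies by at most 1, and this constant is sharp. The two penalties coincide in all problems for exactly two families of utilities, the exponential and the square root.

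**KEY WORDS:** Stochastic Programming, Duality, Certainty Equivalent, Penalty Functions, Risk Aversion

## 1. INTRODUCTION

Consider a program with a random right-hand side $b$,

$$\text{(SP-RHS)}\qquad \inf\{g_0(x):\ g(x)\ge b\},$$

where $g_0:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$. Its Lagrangian dual function is the random variable

$$h_b(y)=y^\top b+\inf_x\{g_0(x)-y^\top g(x)\}.$$

Ben-Tal and Teboulle [1986] make the program deterministic by applying a certainty equivalent to the random part of the Lagrangian. Given a utility $u$, they use either the classical certainty equivalent or a new one, now called *optimized*:

$$C(X)=u^{-1}Eu(X),\qquad S_u(X)=\sup_{\eta}\{\eta+Eu(X-\eta)\}.$$

The resulting penalties for a random constraint vector $Z$ are

$$P_u[Z]=\sup_{y\ge0}C(y^\top Z),\qquad \Pi_u[Z]=\sup_{y\ge0}S_u(y^\top Z).$$

The first leads to the program

$$\text{(CE-P)}\qquad \inf_x\{g_0(x)+P_u[b-g(x)]\}.$$

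For exponential utility $C=S_u$, and the dual of (CE-P) maximizes $C(h_b(y))$ (Ben-Tal [1985]). For other utilities $C$ is not *additive*, i.e., $C(X+t)=C(X)+t$ fails. Ben-Tal and Teboulle therefore replaced $P_u$ by $\Pi_u$, and obtained a dual which maximizes $S_u(h_b(y))$.

A penalty is an optimal value, however, and different certainty equivalents may produce the same one. So we ask whether the primal had to be changed at all. For which $u$ is there *some* functional $K$ such that

$$\inf\text{(CE-P)}=\sup_{y\ge0}K(h_b(y)) \tag{1}$$

for all convex programs? Can $K$ be $S_u$ itself?

We answer both questions for bounded $b$, under a Slater condition, and for the smooth utilities with Inada conditions defined in Section 2.

The first part of the paper (§3–5) treats the first question. Only one $K$ is possible, and it works exactly when $P_u$ is convex in the right-hand side. For utilities on a half-line this reduces to an explicit inequality. Bounds $\alpha\le\gamma\le\beta$ on relative risk aversion guarantee it if and only if $\beta\le\max(2,\alpha+1)$. In particular the logarithmic and power utilities have a dual, which we compute. On the whole line only the exponential utility has one.

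The second part (§6–7) compares the penalties, which Ben-Tal and Teboulle found to have the same quadratic approximation. With $T=-u'/u''$, we show that $\Pi_u\le P_u$ if $0\le T'\le2$, and that $P_u\le\Pi_u$ if $T'\le0$ or $T'\ge2$. They are identical only for the exponential utility and the square root. Thus for the square root $C\ne S_u$, and yet the change of certainty equivalent leaves every program unchanged.

The representations in Section 2 are standard; see Ben-Tal and Teboulle [1987] for $\Pi_u$ and Kramkov and Schachermayer [1999] for expected utility. Černý, Ruf and Schweizer [2026, §3.1] place the two optimal values side by side in a complete market and compare their finiteness.

In financial terms, $P_u[b-t]$ is the optimal certainty equivalent at prices $t$. İlhan, Jonsson and Sircar [2005] obtain convexity in prices for exponential utility, and Siorpaes [2015] shows by example that maximal expected utility need not be convex in prices. Demand theory relates the curvature of a utility to that of its dual along rays, and the sufficiency of $\gamma\le2$ for convexity in prices is known there (see Quah [2000], Martínez-Legaz and Quah [2003]). Theorem 3 is similar in form to the result of Quah [2003] that the law of demand holds when $\gamma$ varies by at most 4. We know of no earlier characterization of the utilities for which $P_u$ is convex, or equal to $\Pi_u$.

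## 2. SOME PRELIMINARIES ON THE TWO PENALTIES

Throughout, $u$ belongs to the class $\mathcal U$ of $C^3$ functions $u:(a,\infty)\to\mathbb R$, with $-\infty\le a<0$, such that

$$u'>0,\quad u''<0,\quad u(0)=0,\quad u'(0)=1,\quad u'(a+)=\infty,\quad u'(\infty)=0 .$$

The last two are the Inada conditions. Put $r=-u''/u'$, $T=1/r$ and $\rho=r/u'$.

All random variables are bounded and are defined on a fixed nonatomic space. A *simple* one takes finitely many values. We write $x_{\min}$ for the essential infimum of $X$, and set $Eu(X)=C(X)=-\infty$ unless $x_{\min}>a$. The functional $S_u$ is additive and concave, and $x_{\min}\le S_u(X)\le EX$ (Ben-Tal and Teboulle [1986]). Clearly $P_u[Z]=\sup_{y\ge0}P_u[y^\top Z]$, and likewise for $\Pi_u$, so most questions reduce to scalar $X$.

**Lemma 1.**

(a) Both penalties are nonnegative, nondecreasing in $X$, and invariant under positive scaling of $X$. They vanish if $EX\le0$ and are infinite if $x_{\min}>0$. If $X_n\le X$ and $X_n\to X$ uniformly, the penalties of $X_n$ converge to those of $X$.

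(b) If $X$ is simple and $x_{\min}<0<EX$, both penalties are attained at stationary points with $y>0$.

*Proof:* (a) The last claim holds because every finite value of $C(yX)$, or of $\eta+Eu(yX-\eta)$, is the limit of the corresponding values for $X_n$. The rest follows from the definitions and Jensen's inequality.

(b) The derivative $E[Xu'(yX)]$ is positive at $y=0$ and tends to $-\infty$ as $yx_{\min}\downarrow a$. So it has a zero $y_0>0$, which attains $P_u[X]$.

Let $q=u'(y_0X)/Eu'(y_0X)$. For $Y=yX-\eta$ we have $\eta+Eu(Y)=E[u(Y)-qY]$. For each $s>0$, the function $u(t)-st$ is bounded above and tends to $-\infty$ as $|t|\to\infty$ in its domain. Hence the maximum over $(y,\eta)\in\mathbb R^2$ is attained, once $u$ is extended to $a$ by its limit. The condition $u'(a+)=\infty$ excludes the boundary. The maximum is at least $Eu(y_0X)>0$, whereas $y\le0$ gives at most $yEX\le0$. □

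Let $\phi(s)=\sup_t\{u(t)-st\}$ for $s>0$. Then $\phi(1)=\phi'(1)=0$ and

$$u(t)\le\phi(s)+st,\quad\text{with equality iff } s=u'(t),\text{ i.e., } t=-\phi'(s). \tag{2}$$

At $s=u'(t)$ we have

$$\phi''(s)=\frac{T(t)}{s},\qquad \frac{s\phi'''(s)}{\phi''(s)}=-1-T'(t). \tag{3}$$

A *density* is a simple $q>0$ with $Eq=1$. Define

$$D(q)=u^{-1}\Big(\min_{\lambda>0}E\phi(\lambda q)\Big),\qquad I(q)=E\phi(q).$$

The minimizer $\lambda(q)$ is unique and lies in $[1/\max q,\,1/\min q]$. The value $D(q)$ is finite, since $E\phi(q/\max q)<\phi(0+)=u(\infty)$.

**Lemma 2.**

(a) If $E[qZ]\le0$, then $P_u[Z]\le D(q)$ and $\Pi_u[Z]\le I(q)$.

(b) If $X$ is simple and $x_{\min}<0<EX$, there are densities $q_1,q_2$ with $E[q_iX]=0$, $P_u[X]=D(q_1)$ and $\Pi_u[X]=I(q_2)$.

(c) For each density $q$ there is a vector $Z$, not depending on $u$, with $P_u[Z]=D(q)$ and $\Pi_u[Z]=I(q)$.

*Proof:* (a) Apply (2) with $s=\lambda q$, respectively $s=q$, and take expectations.

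(b) At the stationary points of Lemma 1(b), take $q_1=u'(yX)/Eu'(yX)$ and $q_2=u'(yX-\eta)$. Then equality holds in (2).

(c) Let $Z$ have the components $\pm(1_B-E[q1_B])$, where $B$ runs over the level sets of $q$. The variables $y^\top Z$, $y\ge0$, are exactly the functions $Y$ of $q$ with $E[qY]=0$. The bounds in (a) are attained at $Y=-\phi'(\lambda(q)q)$, and at $Y=\eta-\phi'(q)$ with $\eta=E[q\phi'(q)]$. □

## 3. THE DUAL CERTAINTY EQUIVALENT

Call (SP-RHS) *regular* if $g_0$ is convex, each $g_i$ is concave, and $\Pr(g(\hat x)>b)>0$ for some $\hat x$, the inequality being componentwise. For independent $b_i$ this is the Slater condition of Ben-Tal and Teboulle.

**Definition 1.** The utility $u$ has the *duality property* if there is a functional $K$ on random variables, with $K(-\infty)=-\infty$, such that (1) holds for every regular program.

Nothing else is assumed about $K$. The natural candidate is the value of (CE-P) for the program $\inf\{t:t\ge X\}$:

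$$K_u(X)=\inf_t\{t+P_u[X-t]\}.$$

**Proposition 1.** The functional $K_u$ is additive, nondecreasing and concave, and $x_{\min}\le K_u(X)\le EX$. For every density $q$,

$$K_u(X)\le E[qX]+D(q). \tag{4}$$

*Proof:* Additivity is immediate. Monotonicity and the bounds follow from Lemma 1(a). Thus $K_u$ is Lipschitz in the supremum norm. Taking $t=E[qX]$ and using Lemma 2(a) gives (4).

Let $X$ be simple. Since $P_u[X-t]$ is nonincreasing in $t$ and infinite for $t<x_{\min}$, the infimum may be restricted to $t>x_{\min}$. For such $t$ there is a density with $E[qX]+D(q)\le t+P_u[X-t]$: take $q=1$ if $t\ge EX$, and use Lemma 2(b) otherwise. So on simple variables $K_u$ is the infimum of the affine functions in (4). Concavity extends to all $X$ by continuity. □

We write $p_X(t)=P_u[X+t]$.

**Theorem 1.** For $u\in\mathcal U$ the following are equivalent:

(i) $u$ has the duality property;

(ii) $p_X$ is convex for every simple $X$;

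(iii) $P_u[b-g(x)]$ is convex in $x$ for every regular program.

In this case $K=K_u$, the supremum in (1) is attained, and for every $Z$

$$P_u[Z]=\sup_{y\ge0}K_u(y^\top Z). \tag{5}$$

*Proof:* Assume (i). For the program $\inf\{x:x\ge X\}$ we have $h_b(1)=X$ and $h_b(y)=-\infty$ for $y\ne1$. Hence $K=K_u$. The program with $g_0\equiv0$ and $g\equiv t>x_{\min}$ then gives

$$P_u[X-t]=\sup_{y\ge0}\{K_u(yX)-yt\}.$$

This is convex for $t>x_{\min}$. By Lemma 1(a), $P_u[X-t]$ is right-continuous at $x_{\min}$ and infinite to its left, so (ii) holds. Also (iii) implies (ii), by taking $g(x)=x$.

Assume (ii). By Lemma 1(a), the function $f(t)=P_u[X-t]$ is convex, nonincreasing and lower semicontinuous for every bounded $X$. Biconjugation and scale invariance give

$$f(0)=\sup_{s\ge0}\inf_t\{st+f(t)\}=\sup_{s\ge0}K_u(sX).$$

This proves (5), and hence (iii).

By (5), (CE-P) is the problem $\inf_x\sup_{y\ge0}\mathcal K(x,y)$, where

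$$\mathcal K(x,y)=g_0(x)-y^\top g(x)+K_u(y^\top b).$$

This function is continuous and convex-concave, and $\inf_x\mathcal K(x,y)=K_u(h_b(y))$.

By regularity there is $\delta>0$ such that the event $\{b_i-g_i(\hat x)\le-2\delta\ \forall i\}$ has positive probability. A density $q$ putting nearly all its mass on this event satisfies $E[q(b_i-g_i(\hat x))]\le-\delta$ for all $i$. By (4),

$$\mathcal K(\hat x,y)\le g_0(\hat x)+D(q)-\delta\sum_i y_i .$$

A continuous convex-concave function on $\mathbb R^n\times\mathbb R^m_+$ has a saddle value if, for one $x$, it tends to $-\infty$ as $|y|\to\infty$ (Rockafellar [1970], Theorem 37.3). This gives (1). The supremum is attained because $\inf_x\mathcal K$ is upper semicontinuous with bounded upper level sets. □

**Corollary 1.** Let $K$ be finite, additive and concave, and suppose $P_u[X]=\sup_{y\ge0}K(yX)$ for all $X$. Then $u$ has the duality property and $K_u=K$.

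*Proof:* The function $p_X(t)=\sup_{y\ge0}\{K(yX)+yt\}$ is convex. Moreover

$$K_u(X)=\inf_t\sup_{y\ge0}\{K(yX)+(1-y)t\}\ge K(X),$$

and equality is reached when $t$ is a supergradient of $y\mapsto K(yX)$ at $y=1$. □

To test condition (ii) we need the second derivative of $p_X$. Call a simple $X\not\equiv0$ with $x_{\min}>a$ *balanced* if $E[Xu'(X)]=0$. Since $u(t)>tu'(t)$ for $t\ne0$, a balanced $X$ has $C(X)>0$.

**Lemma 3.** Let $X$ be balanced, $c=C(X)$ and $\lambda=Eu'(X)$. Then $p_X$ is $C^2$ near $0$, with $p_X(0)=c$, $p_X'(0)=\lambda/u'(c)$ and

$$u'(c)\,p_X''(0)=\max_{\theta\in\mathbb R}\big\{E[u''(X)(1+\theta X)^2]+2\theta\lambda\big\}+\rho(c)\lambda^2. \tag{6}$$

*Proof:* Let $F(y,t)=Eu(y(X+t))$. At $(1,0)$ we have $F_y=0$ and $F_{yy}<0$. By concavity in $y$ and the implicit function theorem, $f(t)=\max_yF(y,t)$ is $C^2$ near $0$, with $f'(0)=F_t=\lambda$ and

$$f''(0)=F_{tt}-F_{ty}^2/F_{yy}=\max_\theta\{F_{tt}+2\theta F_{ty}+\theta^2F_{yy}\}.$$

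The last expression is the maximum in (6). Now differentiate $u(p_X)=f$ twice. □

## 4. THE CASE OF UTILITIES ON A HALF-LINE

In this section $a=-w$ is finite, so $w+t$ plays the role of wealth. Define

$$\gamma(t)=(w+t)r(t),\qquad A(t)=(w+t)u'(t).$$

Thus $\gamma$ is the relative risk aversion, and $\rho=\gamma/A$.

**Theorem 2.** A utility $u\in\mathcal U$ on $(-w,\infty)$ has the duality property if and only if

$$E[(\gamma(X)-2)A(X)]\le\frac{\gamma(c)}{A(c)}\,\big(EA(X)\big)^2,\qquad c=C(X), \tag{7}$$

for every simple $X>-w$ with $E[Xu'(X)]\ge0$.

*Proof:* Let $J(X)$ be the right side of (7) minus the left side.

*Sufficiency.* If $X$ is balanced, then $EA(X)=w\lambda$. Taking $\theta=1/w$ in (6) gives $u'(c)p_X''(0)\ge J(X)/w^2\ge0$.

Now let $X$ be simple and nonconstant, the constant case being trivial. For $-EX<t<-x_{\min}$, a positive multiple of $X+t$ is balanced, by Lemma 1(b). By scale invariance, $p_X''\ge0$ on this interval. To its left $p_X=0$, and

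$$0\le p_X(t)\le \frac{w(EX+t)}{|x_{\min}+t|}\to0\qquad\text{as } t\downarrow-EX,$$

since only $y<w/|x_{\min}+t|$ is admissible. At $-x_{\min}$ the function $p_X$ is left-continuous, and beyond it $p_X=\infty$. Hence $p_X$ is convex.

*Necessity.* We may assume $E[Xu'(X)]>0$, since the case of equality follows by mixing in a small mass at $1$. Put

$$y_t=\frac{w}{w-t},\qquad X_t=y_t(X+t),$$

and restrict $t$ to a neighborhood of $0$ on which $E[X_tu'(X_t)]>0$.

Let $X^\varepsilon$ equal $-w$ with probability $\varepsilon$ and be distributed as $X$ otherwise. The admissible multipliers for $X^\varepsilon+t$ are $y<y_t$, and for these

$$Eu(y(X^\varepsilon+t))=(1-\varepsilon)Eu(y(X+t))+\varepsilon u(y(t-w)).$$

The last term is nonpositive and tends to $0$ for each $y$. Therefore

$$\lim_{\varepsilon\to0}p_{X^\varepsilon}(t)=\sup_{0\le y<y_t}C(y(X+t))=C(X_t),$$

where the second equality holds because the concave function $Eu(y(X+t))$ is still increasing at $y_t$.

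By Theorem 1, $C(X_t)$ is thus convex near $0$. Since $w+X_t=y_t(w+X)$, its second derivative at $0$ equals $J(X)/(w^2u'(c))$. □

**Theorem 3.** Let $0\le\alpha\le\beta<\infty$. All $u\in\mathcal U$ on $(-w,\infty)$ with $\alpha\le\gamma\le\beta$ have the duality property if and only if

$$\beta\le\max(2,\alpha+1).$$

*Proof:* Suppose first that $1<\alpha\le\gamma\le\beta$. Then $u'(t)=O(t^{-\alpha})$, so $A(\infty)=0$ and $V=u(\infty)-u$ is finite. Since $A'=(1-\gamma)u'$,

$$A(t)=\int_t^\infty(\gamma-1)u',\qquad (\alpha-1)V\le A\le(\beta-1)V. \tag{8}$$

*Sufficiency.* If $\beta\le2$, the left side of (7) is nonpositive. Otherwise $\alpha\ge\beta-1>1$. From (8) and $EV(X)=V(c)$ we get $EA(X)\ge\frac{\alpha-1}{\beta-1}A(c)$. So the right side of (7) is at least

$$\frac{\alpha(\alpha-1)}{\beta-1}EA(X)\ge(\beta-2)EA(X),$$

which bounds the left side.

*Necessity.* Let $\beta>\max(2,\alpha+1)$. Increasing $\alpha$ if necessary, assume $1<\alpha<\beta-1$. A function $\gamma$ determines a utility by $u'(t)=\exp(-\int_0^t\gamma(s)(w+s)^{-1}ds)$.

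Take first $\gamma=\alpha$ on $(-w,c]$ and $\gamma=\beta$ on $(c,\infty)$. By (8), $A(c)/V(c)=\beta-1$, while $A(1)/V(1)\to\alpha-1$ as $c\to\infty$. Since $\alpha(\alpha-1)<(\beta-1)(\beta-2)$, we can fix $c>1$ such that

$$\alpha\,\frac{A(1)V(c)}{V(1)A(c)}<\beta-2. \tag{9}$$

Modify $\gamma$ on short intervals around $1$ and $c$ so that it is smooth, stays in $[\alpha,\beta]$, and has $\gamma(1)=\beta$ and $\gamma(c)=\alpha$. The new utility is in $\mathcal U$. Its derivative differs from the old one by a factor uniformly close to $1$, so (9) persists.

Let $X$ equal $1$ with probability $p$ and $x>c$ otherwise, with $p$ chosen so that $C(X)=c$. As $x\to\infty$, we have $p\to V(c)/V(1)$ and $A(x)\to0$. In the limit (7) would give $\beta-2\le\alpha pA(1)/A(c)$, contradicting (9). □

**Remark 1.** Ben-Tal and Teboulle characterize concavity of $C$ by a local condition, the concavity of $T$. No local condition on $r$ can characterize the duality property. Near each point, the utility just constructed has the same $r$ as one whose $\gamma$ varies by less than $1$.

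For the logarithmic and power utilities the dual is explicit.

**Proposition 2.** If $\gamma$ is constant, then

$$K_u(X)=\sup_{\eta<w+x_{\min}}\Big\{\eta+2\sqrt{w\,(w+C(X-\eta))}-2w\Big\}.$$

*Proof:* Call the right side $K(X)$. Here $w+C(Y)$ is the power mean of order $1-\gamma$ of $w+Y$, so it is concave and positively homogeneous in $w+Y$. Hence $K$ is concave. It is also additive and lies between $x_{\min}$ and $EX$.

If $x_{\min}\le0$, only $\eta<w$ occurs in $K(yX)$, and homogeneity gives

$$\sup_{y\ge0}\{w+C(yX-\eta)\}=(1-\eta/w)(w+P_u[X]).$$

Consequently

$$\sup_{y\ge0}K(yX)=\sup_{\eta<w}\Big\{\eta+2\sqrt{(w-\eta)(w+P_u[X])}-2w\Big\}=P_u[X].$$

If $x_{\min}>0$, both $\sup_yK(yX)$ and $P_u[X]$ are infinite. Apply Corollary 1. □

## 5. THE CASE OF UTILITIES ON THE WHOLE LINE

On the whole line nothing like the freedom of Theorem 3 remains.

**Theorem 4.** A utility $u\in\mathcal U$ with $a=-\infty$ has the duality property if and only if it is exponential.

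*Proof:* For exponential $u$ we have $C=S_u$, and Corollary 1 applies. Conversely, assume that $p_X$ is convex for every simple $X$. Steps 1 and 2 control the two tails of $u$. In Step 3 a rare large loss then acts as a bound on the multiplier.

*Step 1:* $\liminf_{x\to\infty}xu'(x)=0$.

Otherwise $u'(x)\ge\kappa/(1+x)$ on $[0,\infty)$ for some $\kappa>0$. Then $u(x)\ge\kappa\log(1+x)$, and

$$N(x)=\frac{-\log u'(x)}{u(x)}$$

is bounded on $(0,\infty)$, its limit at $0$ being $r(0)$. We show that it is unbounded.

Since $\int_0^\infty r=\infty$, we can let $x\to\infty$ along a sequence on which $x^2r(x)\to\infty$. Let $X_0$ equal $x$ with probability $\pi$ and $-x$ otherwise, where $\pi u'(x)=(1-\pi)u'(-x)$. Let $X_s$ equal $0$ with probability $s<1$ and be distributed as $X_0$ otherwise. All these variables are balanced. In the notation of Lemma 3,

$$u(c_s)=(1-s)u(c_0),\qquad \lambda_s=s+(1-s)\lambda_0,\qquad \lambda_0=2\pi u'(x)\to0.$$

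Fix $M>1$, take $x$ so large that $M\lambda_0\le\frac12$, and let $\lambda_0\le s\le M\lambda_0$. Then $\lambda_s\le2s$, and $k:=(1-s)\pi|u''(x)|\ge\lambda_0r(x)/4$. Dropping the nonpositive contribution of $-x$, the maximum in (6) is at most

$$-sr(0)+\max_\theta\{2\theta\lambda_s-k(1+\theta x)^2\}\le-sr(0)+\frac{\lambda_s^2}{kx^2}.$$

Convexity therefore gives

$$\rho(c_s)\ge\frac{r(0)}{4s}-\frac{4}{\lambda_0x^2r(x)}.$$

Since $\rho u'=r$, a change of variable shows that $\int_0^1\rho(c_s)\,ds=N(c_0)$. Hence

$$N(c_0)\ge\frac{r(0)}4\log M-\frac{4M}{x^2r(x)}.$$

Letting $x\to\infty$ and then $M\to\infty$ gives the contradiction.

*Step 2:* $\delta(L):=|u(-L)|/(Lu'(-L))\to0$ as $L\to\infty$.

By concavity $0<\delta(L)\le1$. Let $L\to\infty$ along a sequence on which $\delta(L)\to\delta$. Choose $\sigma>0$ smaller than both $u(2)-u(1)$ and $\min_{1\le t\le2}tu'(t)$. By Step 1 there is a least $x\ge1$ with $xu'(x)=\sigma$, and $x>2$.

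Let $X$ equal $-L$ with probability $\varepsilon$ and $x$ otherwise, where $\varepsilon Lu'(-L)=(1-\varepsilon)\sigma$. It is balanced. Since $p_X(-EX)=0$, the gradient inequality at $0$ and Lemma 3 give

$$cu'(c)\le\lambda EX\le\lambda x .$$

As $L\to\infty$ we have $\varepsilon u'(-L)\to0$, so $\lambda\to u'(x)$, and

$$u(c)=(1-\varepsilon)\big(u(x)-\sigma\delta(L)\big)\to u(x)-\sigma\delta>u(1).$$

Thus $c$ tends to some $\bar c\in(1,x]$ with $\bar cu'(\bar c)\le\sigma$. By the choice of $x$, $\bar c=x$, and so $\delta=0$.

*Step 3:* For simple $X$, the function $C(X+t)$ is convex on every interval on which $E[(X+t)u'(X+t)]>0$.

The derivative of $\log|u(-L)|$ with respect to $\log L$ is $1/\delta(L)\to\infty$. So for fixed $t$, the ratio $u(y(t-L))/|u(-L)|$ tends to $0$ if $0\le y<1$ and to $-\infty$ if $y>1$.

Let $X^L$ equal $-L$ with probability $\varepsilon=1/|u(-L)|$ and be distributed as $X$ otherwise. Put $F(y)=Eu(y(X+t))$ and $F_L(y)=Eu(y(X^L+t))$. Then $F_L\to F$ on $[0,1)$, and $F_L\le(1-\varepsilon)F$ for $L>t$.

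For each $y_1>1$ we have $F_L(y_1)\to-\infty$. As $F_L$ is concave with $F_L(0)=0$, it is eventually negative on $[y_1,\infty)$. Hence $\sup F_L\to\max_{[0,1]}F$, which equals $F(1)$ when $F'(1)>0$. So $C(X+t)$ is the limit of the convex functions $p_{X^L}(t)$.

*Step 4:* $u$ is exponential.

For simple $X>0$, the function $C(X+t)-t$ is convex and bounded on $[0,\infty)$, hence nonincreasing. Thus $Eu'(X)\le u'(C(X))$. This says that $u'\circ u^{-1}$ is concave on $(0,u(\infty))$. Its derivative is $-r\circ u^{-1}$, so $r'\ge0$ on $(0,\infty)$.

By Step 3, whenever $E[Xu'(X)]>0$,

$$Eu''(X)+\rho(C(X))\,(Eu'(X))^2\ge0 .$$

Let $X$ equal an arbitrary $x\in\mathbb R$ with small probability $\varepsilon$, and $c>0$ otherwise. Equality holds at $\varepsilon=0$, so the derivative in $\varepsilon$ is nonnegative there. With $r_c=r(c)$ and $k_c=r'(c)+r_c^2>0$, this reads

$$u''(x)+2r_cu'(x)+k_cu(x)\ge k_cm_c,\qquad m_c=u(c)+r_cu'(c)/k_c .$$

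Equivalently, $G(x)=e^{r_cx}(m_c-u(x))$ satisfies

$$G''\le-r'(c)\,G\quad\text{on }\mathbb R. \tag{10}$$

On $(-\infty,c]$ the function $G$ is positive, hence concave by (10), hence nonincreasing. So $G''\le-r'(c)G(c)$ there, which is compatible with positivity only if $r'(c)=0$.

Thus $r$ is constant on $(0,\infty)$, and $m_c=u(\infty)$. Now $G$ is positive and concave on all of $\mathbb R$, so it is constant. □

## 6. COMPARISON OF THE TWO PENALTIES

We return to arbitrary $a$, and first compute the leading term of $P_u-\Pi_u$.

**Lemma 4.** Let $q_\varepsilon=1\pm\varepsilon$ with probability $\frac12$ each, and let $H=I(q_\varepsilon)$. As $\varepsilon\to0$,

$$D(q_\varepsilon)=H+\tfrac12\,r(0)\,T'(0)\,(2-T'(0))\,H^2+o(H^2).$$

*Proof:* Write $E\phi(\lambda q_\varepsilon)=\phi(\lambda)+Hk_\varepsilon(\lambda)$, where

$$Hk_\varepsilon(\lambda)=\frac{\lambda^2}2\int_{-\varepsilon}^{\varepsilon}(\varepsilon-|s|)\,\phi''(\lambda(1+s))\,ds .$$

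Then $k_\varepsilon(1)=1$. By (3), $k_\varepsilon'(\lambda)\to d:=1-T'(0)$ as $(\varepsilon,\lambda)\to(0,1)$.

The minimizer $\lambda=\lambda(q_\varepsilon)$ tends to $1$ and satisfies $\phi'(\lambda)=-Hk_\varepsilon'(\lambda)$. Since $\phi''(1)=1/r(0)$, we get $\lambda-1=-r(0)\,d\,H+o(H)$. Therefore

$$u(D(q_\varepsilon))=H-\tfrac12r(0)d^2H^2+o(H^2).$$

Finally, $u^{-1}(z)=z+\frac12r(0)z^2+o(z^2)$ and $1-d^2=T'(0)(2-T'(0))$. □

For $z>a$, let $u_z(t)=(u(z+t)-u(z))/u'(z)$. This member of $\mathcal U$ represents the same preferences with initial wealth increased by $z$.

**Theorem 5.** Let $u\in\mathcal U$.

(a) If $0\le T'\le2$ everywhere, then $\Pi_u[Z]\le P_u[Z]$ for every bounded $Z$.

(b) If $T'\le0$ everywhere, or $T'\ge2$ everywhere, then $P_u[Z]\le\Pi_u[Z]$ for every bounded $Z$.

(c) Conversely, if the conclusion of (a) or (b) holds for all $u_z$, $z>a$, then the corresponding hypothesis holds.

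*Proof:* It suffices to compare $I$ and $D$. Indeed, if $I\le D$, then in the situation of Lemma 2(b),

$$\Pi_u[X]\le I(q_1)\le D(q_1)=P_u[X].$$

If $D\le I$, use $q_2$ in the same way. Lemma 1(a) extends the inequality to all $X$, and hence to all $Z$.

Fix a density $q$ and put $H=I(q)$. If $\lambda^2\phi''(\lambda s)\ge\mu\phi''(s)$ for all $s$, then Jensen's inequality for $\phi(\lambda s)-\mu\phi(s)$ gives $E\phi(\lambda q)\ge\phi(\lambda)+\mu H$. The same holds with both inequalities reversed. By (3), the derivative of $\log(\lambda^2\phi''(\lambda s))$ with respect to $\log\lambda$ is $1-T'$. Hence, for $0<\mu\le1$,

$$T'\ge0\ \Longrightarrow\ E\phi(\mu q)\ge\phi(\mu)+\mu H, \tag{11}$$

$$T'\le2\ \Longrightarrow\ E\phi(q/\mu)\ge\phi(1/\mu)+\mu H\ge\phi(\mu)+\mu H. \tag{12}$$

For the last inequality, note that $T'\le2$ makes $s^3\phi''(s)$ nondecreasing. Integrating twice from $1$ gives

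$$\phi(1/\mu)\ge\phi''(1)\frac{(1-\mu)^2}{2\mu}\ge\phi(\mu).$$

The inequality in (11) is reversed if $T'\le0$, and both in (12) are reversed if $T'\ge2$.

(a) By (11), (12) and (2), $E\phi(\lambda q)\ge u(H)$ for every $\lambda>0$. So $D(q)\ge H$.

(b) Take $\mu=u'(H)\le1$, so that $\phi(\mu)+\mu H=u(H)$. The reversed form of (11) or (12) gives $D(q)\le H$.

(c) Apply Lemmas 2(c) and 4 to $u_z$. They show that $T'(z)(2-T'(z))$ is nonnegative for all $z$ in case (a), and nonpositive in case (b). Continuity of $T'$ completes the proof. □

## 7. THE EXPONENTIAL AND THE SQUARE-ROOT UTILITY

Both parts of Theorem 5 apply when $T'\equiv0$ or $T'\equiv2$. Our last result shows that there are no other cases of equality, even at a single wealth level and even if the two penalties may use different utilities.

**Theorem 6.** For $u,v\in\mathcal U$ the following are equivalent:

(i) $P_u[Z]=\Pi_v[Z]$ for every bounded $Z$;

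(ii) $\inf\text{(CE-P)}=\max_{y\ge0}S_v(h_b(y))$ for every regular program;

(iii) $u=v$, and for some $\alpha>0$ or $w>0$,

$$u(t)=\frac{1-e^{-\alpha t}}{\alpha}\qquad\text{or}\qquad u(t)=2\sqrt{w(w+t)}-2w .$$

*Proof:* Statement (i) implies (ii) by Corollary 1, and (ii) implies (i) by Theorem 1 and (5). The utilities in (iii) have $T'\equiv0$ and $T'\equiv2$, so (iii) implies (i) by Theorem 5.

Assume (i), and let $\psi$ be the conjugate of $v$, defined like $\phi$. By Lemma 2(c), for every density $q$,

$$\min_{\lambda>0}E\phi(\lambda q)=u(E\psi(q)). \tag{13}$$

Fix a density $q^0$, and put $\lambda_0=\lambda(q^0)$ and $H_0=E\psi(q^0)$. Apply (13) to a density whose law mixes those of $q^0$ and another density $q^1$, with weights $1-\tau$ and $\tau$. The minimizer is differentiable in $\tau$, since $\phi''>0$. Differentiating at $\tau=0$ gives

$$E\phi(\lambda_0q^1)-E\phi(\lambda_0q^0)=u'(H_0)\,\big(E\psi(q^1)-H_0\big).$$

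So $f(s)=\phi(\lambda_0s)-u'(H_0)\psi(s)$ satisfies $Ef(q^1)=f(1)$ for every density $q^1$. Two-valued densities show that $(f(s)-f(1))/(s-1)$ is constant. Thus $f$ is affine, and

$$\lambda_0^2\,\phi''(\lambda_0s)=u'(H_0)\,\psi''(s)\qquad\text{for all } s>0. \tag{14}$$

Taking $q^0\equiv1$ gives $\phi''=\psi''$. Hence $\phi=\psi$ and $u=v$.

Next take $q^0=q_\varepsilon$ from Lemma 4. Then $u'(H_0)<1$, so $\lambda_0\ne1$ by (14), while $\lambda_0\to1$ as $\varepsilon\to0$. By (14), the continuous function $s\phi'''(s)/\phi''(s)$ is unchanged when $s$ is multiplied by $\lambda_0$. As a function of $\log s$ it has arbitrarily small periods, so it is constant.

By (3), $T'$ is constant. Since $D=I$, Lemma 4 forces this constant to be $0$ or $2$. Integrating, and using $u'(a+)=\infty$ to identify the domain, gives (iii). □

**Example.** For $u(t)=2\sqrt{1+t}-2$ we have $\phi(s)=(s-1)^2/s$ and $D(q)=I(q)=E[1/q]-1$. Let $b$ equal $1$ with probability $p\in(0,1)$ and $0$ otherwise. For the constraint $x\ge b$ and $0<x\le p$,

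$$P_u[b-x]=\Pi_u[b-x]=\frac{(p-x)^2}{x(1-x)},$$

although $C(X)=(E\sqrt{1+X})^2-1$ is not additive and so differs from $S_u$.
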